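# Exponential stabilization of Lipschitz McKean–Vlasov equations by quantized discrete-time feedback is equivalent to finite-gain controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controlled stochastic McKean–Vlasov equations whose drift and diffusion vanish at the origin and are globally Lipschitz in the state, the control and the law. Suppose that every initial law can be steered to the origin exponentially in mean square by some open-loop control of finite gain, with uniform constants. We prove that, for every sufficiently small observation gap, the equation is then stabilized by a time-invariant randomized feedback, with arbitrarily small loss of rate. At each observation an agent uses its own state, the dyadic order of magnitude of the law, and one of finitely many symbols. The same feedback stabilizes every sufficiently large particle system, globally and with constants independent of its size. Conversely, a fully informed central planner, with gain and overshoot bounded uniformly in the number of particles, achieves no better rate. Examples show that the randomization, the gain bound and the common observation of the law cannot be dropped.

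AMS Subject Classification (2020): 60H10; 93D15; 93E15; 60K35

Keywords: McKean–Vlasov equation; Controllability; Discrete-time observation; Quantized feedback; Particle system.

## 1 Introduction

A feedback that reads the state only at the times $0,\delta,2\delta,\dots$ is easier to implement than one that reads it continuously. Mao [12] showed that such feedbacks can stabilize stochastic differential equations (SDEs). Wu, Hu, Gao and Yuan [19] carried this over to stochastic McKean–Vlasov equations (SMVEs)
$$dx(t)=\big[f(x(t),\mu_t)+u(x(\sigma_t),\mu_{\sigma_t})\big]dt+g(x(t),\mu_t)\,dB(t),$$
where $\mu_t$ is the law of $x(t)$ and $\sigma_t=\lfloor t/\delta\rfloor\delta$. They assume that a Lipschitz feedback and a Lyapunov function are given. Because the law is hard to observe, they also consider $N$ particles, letting $N\to\infty$ before $t\to\infty$. Further sufficient conditions, for delayed feedback and for particle schemes, appear in [2, 11].

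This leaves a basic question. Which SMVEs can be stabilized from discrete-time observations, and how much must the agents be told about the law?

For ordinary differential equations, Clarke, Ledyaev, Sontag and Subbotin [3] proved that asymptotic controllability implies stabilization by a discontinuous sampled feedback. Grüne [6] obtained exponential stability with a fixed gap for homogeneous systems. Feedbacks built from a given nonsmooth control Lyapunov function are studied in [13] for SDEs and in [18] for nonlocal continuity equations.

For linear SMVEs, stabilizability is studied in [7]. Sun, Yuan and Zuo [17] show that its open-loop and closed-loop forms coincide when observation is continuous and exact. For gradient flows on a torus, Kalise, Moschen and Pavliotis [8] use finitely many empirical moments to hold $N$ agents near a stationary density, locally and for exponentially long times. Pradhan and Yüksel [15] prove that discretized policies are nearly optimal for finite-horizon and discounted costs, with bounded coefficients and uncontrolled diffusion.

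We answer the question for mean-square exponential stabilization of the origin, with globally Lipschitz coefficients and controls of finite gain. The control may have any dimension and may enter the drift and the diffusion nonlinearly. We assume no Lyapunov function, dissipativity, ellipticity or homogeneity. The contributions are the following.

- A finite-time open-loop condition implies stabilization by a randomized discrete-time feedback for every small gap. The agents receive only a scale, a cut-off radius and a rounded histogram of the law (Theorem 3.5).
- The same feedback stabilizes each sufficiently large finite population from every initial configuration, with no residual error (Theorem 4.3).
- The condition is also necessary. Open-loop control, centralized control of large populations and quantized discrete-time feedback have the same supremal decay rate (Theorem 4.6).
- Some equations covered by these theorems are not stabilized by any continuous sampled feedback, nor by any scheme in which agents privately sample finitely many other agents (Example 4.9).

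The main difficulty is that bounded sets of the Wasserstein space are not compact. A vanishing fraction of agents, even a single particle, can carry most of the second moment and drive all the others. No finite histogram sees these agents, and no law of large numbers applies to them. We control the agents beyond a cut-off radius separately. A fixed radius does not give a contraction, since the other agents may carry much of the second moment across it in each step. We therefore select the radius by a penalized minimization (Lemma 3.4).

Several ingredients are classical: value functions as Lyapunov functions [16], dynamic programming on laws [14], logarithmic quantization [4], and approximation by piecewise constant controls [9]. Lemma 4.5 is a version of Lacker's limit theory [10] suited to our gain bound, and Example 4.9 is built on Artstein's circles [1]. Our results are existence theorems and do not provide practical values for the gap or the number of symbols.

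Section 2 fixes the setting. Section 3 constructs the feedback. Section 4 treats particle systems, proves the equivalence and gives the examples.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal P_2$ be the space of probability measures on $\mathbb R^d$ with finite second moment, equipped with the Wasserstein distance $W_2$. For a measure on any Euclidean space, put $\|\mu\|=(\int|x|^2\mu(dx))^{1/2}$. Let $s(\mu)$ be the least number in $2^{\mathbb Z}$ that is at least $\|\mu\|$, with $s(\delta_0)=0$. We write $\mathscr L(\xi)$ for the law of a random variable, $\|\xi\|_p$ for its $L^p$ norm, and $\bar B_R$ for the closed ball of radius $R$ about the origin.

### 2.2 The controlled systems

We study the equation
$$dx(t)=f(x(t),\mu_t,u(t))\,dt+g(x(t),\mu_t,u(t))\,dB(t),\qquad \mu_t=\mathscr L(x(t)),\tag{2.1}$$
and the particle system
$$dx^i(t)=f(x^i(t),\mu^N_t,u^i(t))\,dt+g(x^i(t),\mu^N_t,u^i(t))\,dB^i(t),\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{x^i(t)}.\tag{2.2}$$
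The Brownian motions are $m$-dimensional and independent.

A *control* is an $\mathbb R^k$-valued progressively measurable process, square integrable on bounded time intervals. The filtered probability space may be chosen together with the control. In particular, each $u^i$ may depend on the past of all particles. A control is *held* if $u(t)=u(\sigma_t)$.

**(H1)** We have $f(0,\delta_0,0)=0$ and $g(0,\delta_0,0)=0$, and for some $L$,
$$|f(x,\mu,u)-f(y,\nu,v)|+|g(x,\mu,u)-g(y,\nu,v)|\le L\big(|x-y|+W_2(\mu,\nu)+|u-v|\big).$$

Under (H1), both systems have a unique solution for each control and each square integrable initial value. Our aim is to obtain, for all $t\ge0$,
$$\mathbb E|x(t)|^2\le M^2e^{-2\gamma t}\,\mathbb E|x(0)|^2,\tag{S}$$
$$\frac1N\sum_i\mathbb E|x^i(t)|^2\le M^2e^{-2\gamma t}\,\frac1N\sum_i\mathbb E|x^i(0)|^2.\tag{SN}$$

**Definition 2.1.** A control for (2.1) has *gain* $K$ if
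$$|u(t)|\le K\sup_{t'\le t}\big(|x(t')|+\|\mu_{t'}\|\big).$$
For (2.2) we require the same of $(u^i,x^i,\mu^N)$ for every $i$.

This includes every feedback bounded linearly by the state and the law, whether continuous, sampled or delayed.

**Definition 2.2.** A *quantized feedback with $J$ symbols* consists of Borel maps $q:\mathcal P_2\to\{1,\dots,J\}$ and $\kappa$, with $|\kappa(x,s,j,\xi)|\le K'(|x|+s)$ for some $K'$. It acts by
$$u(t)=\kappa\big(x(\sigma_t),\,s(\mu_{\sigma_t}),\,q(\mu_{\sigma_t}),\,\xi_{\sigma_t}\big).\tag{2.3}$$
Here $\xi_0,\xi_\delta,\dots$ are independent uniform variables, independent of the initial value and the noise. In (2.2), particle $i$ uses $x^i$, $\mu^N$ and its own independent uniform variables.

The closed loop is solved one interval at a time, and the control (2.3) has gain $2K'$.

### 2.3 Basic estimates

Let $p\in\{2,4\}$. By the Burkholder–Davis–Gundy (BDG) and Minkowski inequalities, an Itô process $dz=b\,dt+\varrho\,dB$ satisfies, on a bounded time interval,
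$$\Big\|\sup_{t'\le t}|z(t')|\Big\|_p^2\le C\|z(0)\|_p^2+C\int_0^t\big(\|b\|_p^2+\|\varrho\|_p^2\big)dt'.\tag{2.4}$$
Let $x$ solve $dx=f(x,\eta_t,u)dt+g(x,\eta_t,u)dB$ for an adapted flow of measures $\eta$. Let $y$ solve the same equation with $(\eta',v)$ in place of $(\eta,u)$. Then (H1), (2.4) and Gronwall's inequality give
$$\Big\|\sup_{t'\le t}|x-y|\Big\|_p^2\le C\|x(0)-y(0)\|_p^2+C\int_0^t\big(\|W_2(\eta,\eta')\|_p^2+\|u-v\|_p^2\big)dt'.\tag{2.5}$$
The choice $y=0$, $\eta'=\delta_0$, $v=0$ gives moment bounds.

When the flows are laws or empirical measures, the $W_2$ term is absorbed by a second application of Gronwall's inequality, using
$$W_2(\mathscr L(\xi),\mathscr L(\zeta))\le\|\xi-\zeta\|_2,\qquad \Big\|W_2\Big(\tfrac1N\sum_i\delta_{\xi_i},\tfrac1N\sum_i\delta_{\zeta_i}\Big)\Big\|_p^2\le\tfrac1N\sum_i\|\xi_i-\zeta_i\|_p^2.\tag{2.6}$$
Thus solutions of (2.1) are Lipschitz in mean square with respect to the initial value and the control. The same holds for (2.2) after averaging over $i$, with constants independent of $N$.

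## 3 Exponential stabilization in mean square

Our controllability condition concerns only finitely supported laws and a bounded time interval.

**(H2)** There are $K,T\ge1$ and $\gamma_0>0$ such that every finitely supported initial law $\nu$ admits a control and a time $t_\nu\in[1,T]$ with
$$|u(t)|\le K(|x(0)|+\|\nu\|)\quad\text{for all }t,\qquad \|\mu_{t_\nu}\|\le e^{-\gamma_0t_\nu}\|\nu\|.$$

Throughout this section we assume (H1) and (H2), fix $\gamma\in(0,\gamma_0)$, and put $\gamma_1=(\gamma+\gamma_0)/2$. We call $(d,m,k,L,K,T,\gamma_0,\gamma)$ the *data*. The first lemma finds one observation gap that serves all initial laws.

**Lemma 3.1.** There are $\bar\delta\in(0,1]$ and $\vartheta<1$, depending only on the data, with the following property. For each $\delta\le\bar\delta$ and each finitely supported $\nu$, there are a held control and an integer $l$ with $1\le l\delta\le T+1$ such that
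$$|u(t)|\le K(|x(0)|+\|\nu\|),\qquad \|\mu_{l\delta}\|\le\vartheta e^{-\gamma_1l\delta}\|\nu\|.$$

*Proof.* We may assume $\nu\ne\delta_0$. Take $(x,u)$ from (H2) and work on $[0,T+1]$. In this proof $C$ depends only on the data. By Section 2.3,
$$\|\mu_t\|\le C\|\nu\|,\qquad W_2(\mu_t,\mu_{t'})\le C\|\nu\|\,|t-t'|^{1/2}.\tag{3.1}$$

(i) *Rescaling each atom.* Let $z$ be an atom of $\nu$ and $\rho_z=|z|+\|\nu\|$. Conditionally on $x(0)=z$, the processes $y=x/\rho_z$ and $v=u/\rho_z$ satisfy
$$dy=F(t,y,v)dt+G(t,y,v)dB,\qquad |y(0)|\le1,\quad |v|\le K.\tag{3.2}$$
Here $F(t,y,v)=f(\rho_zy,\mu_t,\rho_zv)/\rho_z$, and $G$ is defined likewise. Let $\eta_t$ be the conditional law of $y(t)$, and call $(F,G,y(0),\eta)$ a *profile*.

By (3.1), $F$ and $G$ are $L$-Lipschitz in $(y,v)$, $\frac12$-Hölder in $t$ with constant $C$, and bounded by $C$ at $(y,v)=0$. Hence $\|y(t)\|_4\le C$ and $W_2(\eta_t,\eta_{t'})\le C|t-t'|^{1/2}$.

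Consider all profiles arising from all $f,g,\nu,u,z$ with the given data. By the Arzelà–Ascoli theorem, they form a totally bounded set for the distance
$$\sup_{t,\,y,\,|v|\le K}\frac{|F-F'|+|G-G'|}{1+|y|^2}+|y(0)-y'(0)|+\sup_tW_2(\eta_t,\eta_t').$$

(ii) *Discretizing finitely many controls.* Choose a finite $\varepsilon$-net of profiles, and fix processes $(y_i,v_i)$ realizing its members. Extend $v_i$ by zero to negative times and put
$$v_i^\delta(t)=\frac1\delta\int_{\sigma_t-\delta}^{\sigma_t}v_i(t')dt'.$$
This is a held control bounded by $K$, and it converges to $v_i$ in $L^2(dt\otimes P)$ as $\delta\to0$. Choose $\bar\delta$ so that these finitely many $L^2$ errors are at most $\varepsilon$ for all $\delta\le\bar\delta$.

Now take any profile, and let the $i$th member of the net be within $\varepsilon$ of it. On the probability space of $y_i$, solve (3.2) with the coefficients and initial point of the given profile and with the control $v_i^\delta$. Call the solution $\tilde y$. Along $(y_i,v_i)$ the two sets of coefficients differ by at most $\varepsilon(1+|y_i|^2)$. So (2.4) and Gronwall's inequality give $\|\tilde y(t)-y_i(t)\|_2\le C\varepsilon$. Therefore $W_2(\mathscr L(\tilde y(t)),\eta_t)\le C\varepsilon$.

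(iii) *Reassembling.* Do this for each atom $z$, and take the disjoint union of the resulting spaces with weights $\nu(\{z\})$. On the piece labelled $z$, put $\hat u=\rho_zv_i^\delta$ and $\tilde x=\rho_z\tilde y$. Then $\hat u$ is held and obeys the required bound. The process $\tilde x$ solves the equation with control $\hat u$ and measure argument $\mu_t$. By convexity of $W_2^2$,
$$W_2^2(\mathscr L(\tilde x(t)),\mu_t)\le C\varepsilon^2\sum_z\nu(\{z\})\rho_z^2\le C\varepsilon^2\|\nu\|^2.$$

Let $\hat x$ solve (2.1) with control $\hat u$ and $\hat x(0)=\tilde x(0)$, and let $\hat\mu_t$ be its law. Then
$$W_2(\hat\mu_t,\mu_t)\le\|\hat x(t)-\tilde x(t)\|_2+C\varepsilon\|\nu\|.$$
Thus (2.5) and Gronwall's inequality give $W_2(\hat\mu_t,\mu_t)\le C\varepsilon\|\nu\|$. For $l=\lceil t_\nu/\delta\rceil$, (3.1) and (H2) yield
$$e^{\gamma_1l\delta}\|\hat\mu_{l\delta}\|\le\big[e^{\gamma_1\delta-(\gamma_0-\gamma_1)}+C(\varepsilon+\sqrt\delta)\big]\|\nu\|.$$
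It remains to take $\varepsilon$ small and then decrease $\bar\delta$. ∎

Fix $\delta\le\bar\delta$, and put $\lambda=e^{-\gamma_1\delta}$ and $n=\lfloor(T+1)/\delta\rfloor$. From here through Theorem 4.3, $C$ depends only on the data and $\delta$.

For a square integrable law $\pi$ on $\mathbb R^d\times\mathbb R^k$, solve (2.1) with a control $u$ that is constant in time and with $(x(0),u)\sim\pi$. Write $S\pi=\mu_\delta$. Let $\Pi_R(\mu)$ be the set of laws on $\mathbb R^d\times\{|u|\le2KR\}$ whose first marginal is $\mu$.

Let $Y(z,u)$ be the value at time $\delta$ of the solution of the *free equation*
$$dy=f(y,\delta_0,u)dt+g(y,\delta_0,u)dB,\qquad y(0)=z.$$
By Section 2.3, $S$ is Lipschitz for $W_2$, and $Y$ is Lipschitz into $L^2$. We now construct one Lyapunov function for the population and another for a single distant agent.

**Lemma 3.2.** There is $a\in(0,1)$, depending only on the data and $\delta$, for which the following hold.

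(a) There are $C$-Lipschitz functions $V_R$ on $\mathcal P_2$, nonincreasing in $R>0$, with $a\|\mu\|\le V_R(\mu)\le\|\mu\|$. Every finitely supported law $\nu$ on $\bar B_R$ admits $\pi\in\Pi_R(\nu)$ with
$$V_R(S\pi)\le\lambda V_R(\nu),\qquad\|\pi\|\le2\|\nu\|/a.$$

(b) There are a $C$-Lipschitz function $w$ and a Borel map $\kappa_0$ on $\mathbb R^d$ with
$$a|z|\le w(z)\le|z|,\qquad|\kappa_0(z)|\le|z|/a,\qquad\|w(Y(z,\kappa_0(z)))\|_2\le\lambda w(z).$$

*Proof.* The constants in this proof do not depend on $a\in(0,1)$.

(a) Put $V_{R,0}(\mu)=\|\mu\|$ and
$$V_{R,l+1}(\mu)=\inf_{\pi\in\Pi_R(\mu)}\big\{a\|\pi\|+\lambda^{-1}V_{R,l}(S\pi)\big\},\qquad V_R=\min_{0\le l\le n}V_{R,l}.$$
The two bounds and the monotonicity in $R$ are immediate. Given $\pi\in\Pi_R(\mu)$ and $\mu'$, the gluing lemma gives $\pi'\in\Pi_R(\mu')$ with $W_2(\pi,\pi')\le W_2(\mu,\mu')$. By induction, the $V_{R,l}$ are Lipschitz uniformly in $R$.

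For $\nu=\delta_0$ take $\pi=\delta_{(0,0)}$. Otherwise use the control of Lemma 3.1. The laws $\pi_i=\mathscr L(x(i\delta),u(i\delta))$ belong to $\Pi_R(\mu_{i\delta})$ and satisfy $S\pi_i=\mu_{(i+1)\delta}$. Hence, for small $a$,
$$V_{R,l}(\nu)\le a\sum_{i<l}\lambda^{-i}\|\pi_i\|+\lambda^{-l}\|\mu_{l\delta}\|\le(Ca+\vartheta)\|\nu\|<\|\nu\|.$$
So the minimum defining $V_R(\nu)$ is attained at a positive index. Choose $\pi$ within $a\|\nu\|/2$ of the corresponding infimum. Since $\|\nu\|\le\|\pi\|$, we obtain
$$\tfrac a2\|\pi\|+\lambda^{-1}V_R(S\pi)\le V_R(\nu),$$
which proves (a).

(b) Put $w_0(z)=|z|$ and
$$w_{l+1}(z)^2=\inf_u\big\{a^2(|z|^2+|u|^2)+\lambda^{-2}\|w_l(Y(z,u))\|_2^2\big\},\qquad w=\min_{0\le l\le n}w_l.$$
The bounds on $w$ are clear, and the Lipschitz property follows by induction.

For $z\ne0$, apply Lemma 3.1 to $\nu=(1-p)\delta_0+p\delta_z$. Then $\|\mu_t\|\le C\sqrt p\,|z|$. Conditionally on $x(0)=z$, we have $|u|\le2K|z|$ and $\|x(l\delta)\|_2\le\vartheta\lambda^l|z|$. By (2.5), the solution of the free equation with this control satisfies
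$$\|y(l\delta)\|_2\le(\vartheta+C\sqrt p)\lambda^l|z|.$$
Fix $p$ so that $\vartheta'=\vartheta+C\sqrt p<1$. Successive conditioning gives, for small $a$,
$$w_l(z)^2\le a^2\sum_{i<l}\lambda^{-2i}\,\mathbb E\big(|y(i\delta)|^2+|u(i\delta)|^2\big)+\lambda^{-2l}\,\mathbb E|y(l\delta)|^2\le(Ca^2+\vartheta'^2)|z|^2<|z|^2.$$

The minimum defining $w(z)$ is therefore attained at a positive index. Since $a^2|z|^2>0$, some $u$ satisfies
$$a^2|u|^2+\lambda^{-2}\|w(Y(z,u))\|_2^2<w(z)^2.$$
This condition is open in $(z,u)$. Let $\kappa_0(z)$ be the first such $u$ in a fixed enumeration of the rational vectors, and let $\kappa_0(0)=0$. ∎

Given $\varepsilon\in(0,1)$ and $r\ge1/\varepsilon$, we next define a rule for one observation interval. Partition $\bar B_r$ into $I$ Borel cells of diameter at most $\varepsilon$, mark a point in each, and fix an integer $D\ge Ir^2/\varepsilon^2$.

For $\mu\ne\delta_0$, put $s=s(\mu)$ and $R=rs$. Let $E_c$ and $z_c$ be the cells and marked points dilated by $s$. The *rounded histogram* of $\mu$ is
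$$\nu=\sum_cp_c\delta_{z_c}+\Big(1-\sum_cp_c\Big)\delta_0,\qquad p_c=\frac{\lfloor D\mu(E_c)\rfloor}{D}.$$
For each possible pair $(s,\nu)$, fix $\pi$ as in Lemma 3.2(a). Write $\pi(\cdot|z)$ for its conditional law of the control, with $\pi(\cdot|z)=\delta_0$ if $\nu(\{z\})=0$.

**Rule $(r,\varepsilon)$.** An agent in $E_c$ draws its control from $\pi(\cdot|z_c)$. An agent at $z$ with $|z|>R$ uses $\kappa_0(z)$.

The part of the law that the histogram misses is measured by
$$\tau_R(\mu)=\Big(\int_{|z|>R}w(z)^2\mu(dz)\Big)^{1/2}\le\|\mu\|.$$

**Lemma 3.3.** Apply rule $(r,\varepsilon)$ to (2.1) with initial law $\mu\neq\delta_0$. Put $\mu'=\mu_\delta$ and $R'=r^2s/\varepsilon$. There is $C_0$, independent of $\mu$, $r$ and $\varepsilon$, such that
$$\|V_R(\mu')\|_2\le\lambda V_R(\mu)+C_0\big(\tau_R(\mu)+\varepsilon s\big),\tag{3.3}$$
$$\|\tau_{R'}(\mu')\|_2\le\lambda\tau_R(\mu)+C_0\varepsilon s.\tag{3.4}$$

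Here $\mu'$ is deterministic. The $L^2$ norms are included for use in Section 4.

*Proof.* Let $\tilde\pi$ be the joint law of the initial state and the control. We couple it with $\pi$. Move a fraction $p_c/\mu(E_c)$ of the mass of $\tilde\pi$ over $E_c$ by $(z,u)\mapsto(z_c,u)$. This mass travels at most $\varepsilon s$.

Couple the remainder arbitrarily with $(1-\sum_cp_c)\,\delta_0\otimes\pi(\cdot|0)$. The remainder over $\bar B_R$ has mass at most $I/D\le\varepsilon^2/r^2$ and travels at most $(1+4K)R$. A point $(z,\kappa_0(z))$ with $|z|>R$ travels at most $|z|+|z|/a+2KR\le Cw(z)$. Thus
$$W_2(\mu,\nu)\le W_2(\tilde\pi,\pi)\le C\big(\tau_R(\mu)+\varepsilon s\big).\tag{3.5}$$
Now $\mu'=S\tilde\pi$ and $V_R(S\pi)\le\lambda V_R(\nu)$. The Lipschitz properties of $S$ and $V_R$ give (3.3).

By (3.5) and $\|\pi\|\le2\|\nu\|/a$, we have $\|\tilde\pi\|\le Cs$. Hence $\|\mu_t\|\le Cs$ on $[0,\delta]$. If an agent starts at $z$ with $|z|>R$, comparison with the free equation through (2.5) gives
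$$\|w(x(\delta))\|_2\le\lambda w(z)+Cs.$$
Such agents have total mass at most $r^{-2}\le\varepsilon^2$. If $|z|\le R$, then $\|x(\delta)\|_4\le CR$, so
$$\big\|w(x(\delta))1_{\{|x(\delta)|>R'\}}\big\|_2\le CR^2/R'=C\varepsilon s.$$
Minkowski's inequality in $L^2(\mu)$ now gives (3.4). ∎

Lemma 4.2 will prove the same inequalities for particles, without using the rest of this section. We fix $C_0$ large enough for both lemmas.

Choose $\lambda<\lambda_1<\lambda_2<e^{-\gamma\delta}$, and set
$$A=\frac{C_0}{\lambda_1-\lambda},\qquad C_1=(1+A)(1+C_0),\qquad\varepsilon=\frac{a(\lambda_2-\lambda_1)}{2C_1},\qquad\beta=\frac{e^{-\gamma\delta}}{\lambda_2}>1.$$
Let $r_0=1/\varepsilon$ and $r_{j+1}=r_j^2/\varepsilon^2$. Define
$$U_j(\mu)=V_{r_js(\mu)}(\mu)+A\,\tau_{r_js(\mu)}(\mu),\qquad\mathcal V(\mu)=\min_{j\ge0}\beta^jU_j(\mu),$$
with $U_j(\delta_0)=0$. Every $U_j(\mu)$ lies between $a\|\mu\|$ and $(1+A)\|\mu\|$. Consequently
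$$a\|\mu\|\le\mathcal V(\mu)\le(1+A)\|\mu\|,\tag{3.6}$$
and the least minimizing index $j(\mu)$ satisfies
$$j(\mu)\le j_*:=\big\lfloor\log_\beta\big((1+A)/a\big)\big\rfloor.$$
Thus only finitely many relative radii are ever used, although (3.4) asks for a larger radius after each step.

**Lemma 3.4.** Let $\mu\ne\delta_0$ and $r=r_{j(\mu)}$. If a random measure $\mu'$ satisfies (3.3) and (3.4), then
$$\|\mathcal V(\mu')\|_2\le e^{-\gamma\delta}\,\mathcal V(\mu).$$

*Proof.* Write $j=j(\mu)$. If $\|\mu'\|\ge\varepsilon s$, then $r_{j+1}s(\mu')\ge R'\ge R$, and both $V$ and $\tau$ are nonincreasing in the radius. Otherwise $U_{j+1}(\mu')\le(1+A)\varepsilon s$. In both cases,
$$U_{j+1}(\mu')\le V_R(\mu')+A\tau_{R'}(\mu')+(1+A)\varepsilon s.$$
We have $C_0+A\lambda=A\lambda_1$ and $s\le2U_j(\mu)/a$. Therefore
$$\|U_{j+1}(\mu')\|_2\le\lambda V_R(\mu)+A\lambda_1\tau_R(\mu)+C_1\varepsilon s\le\lambda_2U_j(\mu).$$
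Multiply by $\beta^{j+1}$ and use $\mathcal V\le\beta^{j+1}U_{j+1}$. ∎

**Theorem 3.5.** Assume (H1) and (H2), and let $0<\gamma<\gamma_0$. There is $\bar\delta>0$, depending only on the data, such that for every $\delta\le\bar\delta$ some quantized feedback gives (S) for all initial laws in $\mathcal P_2$. The constants $M$, $J$ and $K'$ depend only on the data and $\delta$.

*Proof.* When the observed law is $\mu\neq\delta_0$, apply rule $(r_{j(\mu)},\varepsilon)$. At $\delta_0$ use the zero control. Let $q(\mu)$ record $j(\mu)$ and the integers $Dp_c$. It takes finitely many values. It is Borel because $V_R$ is continuous, $\tau_R$ is lower semicontinuous, and only countably many radii occur.

Each of the countably many laws $\pi(\cdot|z_c)$ is the image of the uniform law under a Borel map. The control at $z$ is bounded by $2Kr_{j_*}s+|z|/a$. So this is a quantized feedback.

Lemmas 3.3 and 3.4 give $\mathcal V(\mu_{l\delta})\le e^{-\gamma l\delta}\mathcal V(\mu_0)$. Together with (3.6) and $\|\mu_t\|\le C\|\mu_{\sigma_t}\|$, this proves (S). ∎

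## 4 Interacting particle systems

We first show that the empirical measure can replace the law in this feedback. We need a standard law of large numbers for variables that are not identically distributed.

**Lemma 4.1.** There is a sequence $\omega_d(N)\to0$ with the following property. If $\xi_1,\dots,\xi_N$ are independent in $\mathbb R^d$ and $\|\xi_i\|_4\le1$, then their empirical measure $\eta$ satisfies $\|W_2(\eta,\mathbb E\eta)\|_2\le\omega_d(N)$.

*Proof.* Round the points of $\bar B_\ell$ to a finite set $\Gamma\subset\bar B_\ell$ containing $0$, with error at most $1/\ell$. Send all other points to $0$. This moves each $\xi_i$ by at most $2/\ell$ in $L^2$.

For two laws on $\Gamma$, $W_2^2$ is at most $4\ell^2$ times the sum of the absolute differences of their masses. Each empirical mass has variance at most $1/N$. So the required norm is at most $4/\ell+2\ell|\Gamma|^{1/2}N^{-1/4}$. Take the infimum over $\ell$. ∎

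**Lemma 4.2.** Assume (H1) and (H2), and let $\delta\le\bar\delta$. Apply rule $(r,\varepsilon)$, with independent draws, to (2.2) started from a deterministic configuration with empirical measure $\mu\ne\delta_0$. If $r\,\omega_d(N)\le\varepsilon$, then $\mu'=\mu^N_\delta$ satisfies (3.3) and (3.4), with $C_0$ independent of $\mu,r,\varepsilon,N$.

*Proof.* The average of the laws of $(x^i(0),u^i)$ is the law $\tilde\pi$ of Lemma 3.3. Hence $N^{-1}\sum_i\|u^i\|_2^2\le Cs^2$. The pointwise bounds on the controls give $N^{-1}\sum_i\|u^i\|_4^2\le CR^2$. By (2.5) and (2.6), on $[0,\delta]$,
$$\mathbb E\|\mu_t^N\|^2\le Cs^2,\qquad\mathbb E\|\mu_t^N\|^4\le CR^4.$$
The two single-agent estimates in the proof of (3.4) need only these bounds on the measure argument. They therefore hold for each particle, and averaging proves (3.4).

Let $\mu_t$ be the deterministic flow of Lemma 3.3. Let $\bar x^i$ solve the equation for $x^i$ with $\mu_t$ in place of $\mu^N_t$. The $\bar x^i(t)$ are independent, and their empirical measure $\bar\mu^N_t$ has mean $\mu_t$. By (2.5), (2.6) and Gronwall's inequality,
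$$\|W_2(\mu^N_\delta,\mu_\delta)\|_2\le C\sup_{t\le\delta}\|W_2(\bar\mu^N_t,\mu_t)\|_2.$$

If $|x^i(0)|>R$, then $\|\bar x^i(t)\|_2\le C|x^i(0)|$. Replacing these variables by $0$ therefore moves $\bar\mu_t^N$, in the $L^2$ norm of $W_2$, by at most $C\tau_R(\mu)$. It moves the mean by at most the same amount. The other variables satisfy $\|\bar x^i(t)\|_4\le CR$. Lemma 4.1 gives
$$\|W_2(\mu^N_\delta,\mu_\delta)\|_2\le C\tau_R(\mu)+CR\,\omega_d(N)\le C\big(\tau_R(\mu)+\varepsilon s\big).$$
Since $V_R$ is Lipschitz, (3.3) follows from the corresponding bound for $\mu_\delta$. ∎

**Theorem 4.3.** In the setting of Theorem 3.5 there are $N_0$ and $M$, depending only on the data and $\delta$, such that the same feedback gives (SN) for every $N\ge N_0$ and every square integrable initial configuration.

*Proof.* Choose $N_0$ so that $r_{j_*}\omega_d(N)\le\varepsilon$ for $N\ge N_0$. Condition on the configuration at time $l\delta$. Lemmas 4.2 and 3.4 give
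$$\mathbb E\,\mathcal V(\mu^N_{(l+1)\delta})^2\le e^{-2\gamma\delta}\,\mathbb E\,\mathcal V(\mu^N_{l\delta})^2.$$
Now use (3.6) and $\mathbb E\|\mu^N_t\|^2\le C\,\mathbb E\|\mu^N_{\sigma_t}\|^2$. ∎

We turn to the necessity of (H2).

**Lemma 4.4.** Assume (H1), and let $K,T,\varepsilon>0$. There is $K_1$, independent of $N$, with the following property. Controls of gain $K$ for (2.2), started from a deterministic configuration, can be replaced by controls satisfying $|\hat u^i|\le K_1(|x^i(0)|+\|\mu_0^N\|)$, in such a way that
$$\sup_{t\le T}\|W_2(\hat\mu_t^N,\mu_t^N)\|_2\le\varepsilon\|\mu^N_0\|.$$
The same holds for (2.1) with a finitely supported initial law.

*Proof.* Put $\rho_i=|x^i(0)|+\|\mu^N_0\|$ and $\phi_i(t)=\|\sup_{t'\le t}|x^i(t')|\|_4^2$. These norms are finite by the usual localization. By (2.4), Minkowski's inequality and the gain bound,
$$\phi_i(t)\le C|x^i(0)|^2+C\int_0^t\Big(\phi_i+\frac1N\sum_j\phi_j\Big)dt'.$$
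Apply Gronwall's inequality first to the average and then to each $\phi_i$. We obtain $\phi_i(T)\le C\rho_i^2$, and hence $\|u^i(t)\|_4\le C\rho_i$ for $t\le T$.

The control $\hat u^i=u^i1_{\{|u^i|\le K_1\rho_i\}}$ thus satisfies $\|\hat u^i(t)-u^i(t)\|_2\le C\rho_i/K_1$. Section 2.3 gives the claim for large $K_1$.

For (2.1), index by the atoms $z$ of $\mu_0$, take norms conditionally on $x(0)=z$, and average with the weights $\mu_0(\{z\})$. ∎

**Lemma 4.5.** Assume (H1). Suppose there are $K,M,\gamma>0$ such that, for infinitely many $N$, every deterministic initial configuration admits controls of gain $K$ satisfying (SN). Then (H2) holds for every $\gamma_0\in(0,\gamma)$.

*Proof.* Choose $T\ge1$ so that $Me^{-\gamma T}\le\theta/2$, where $\theta=e^{-\gamma_0T}/3$. Fix a finitely supported $\nu\ne\delta_0$, and choose configurations in its support with $\mu_0^N\to\nu$. By Lemma 4.4 we may assume
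$$|u^i|\le K_1(|x^i(0)|+\|\mu_0^N\|),\qquad\mathbb E\|\mu^N_T\|^2\le\theta^2\|\mu_0^N\|^2,$$
with $K_1$ independent of $\nu$ and $N$.

(i) *Conditioning on an almost deterministic flow.* Section 2.3 gives, uniformly in $N$,
$$\mathbb E\int|x|^4\mu_t^N(dx)\le C_\nu,\qquad \mathbb EW_2^4(\mu_t^N,\mu_{t'}^N)\le C_\nu|t-t'|^2.$$
By Kolmogorov's criterion, there is a compact subset of $C([0,T];\mathcal P_2)$ containing $\mu^N$ with probability at least $3/4$, for all $N$. Given $\varepsilon>0$, cover it by $J'$ Borel sets of diameter at most $\varepsilon$.

By Markov's inequality, $\|\mu_T^N\|\le2\theta\|\mu^N_0\|$ with probability at least $3/4$. Hence there is an event $\mathcal A$, with $P(\mathcal A)\ge1/(2J')$, on which this bound holds and $\mu^N$ lies in one set of the cover. Put $Q=P(\cdot\,|\mathcal A)$. By convexity of $W_2^2$, $Q$-almost surely,
$$W_2(\mu^N_t,\mathbb E_Q\mu^N_t)\le\varepsilon\quad\text{for all }t\le T.\tag{4.1}$$

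By Girsanov's theorem there is a progressive process $h=(h^1,\dots,h^N)$ such that $\tilde B^i=B^i-\int_0^\cdot h^i\,dt$ are Brownian motions under $Q$. Moreover,
$$\sum_i\mathbb E_Q\int_0^T|h^i|^2dt\le2\log(2J').\tag{4.2}$$
This is Föllmer's entropy bound [5]. To check it, let $\mathcal E$ be the stochastic exponential of $\int h1_{\{|h|\le\ell\}}\cdot dB$ at time $T$. Then
$$\tfrac12\mathbb E_Q\int_0^T|h|^21_{\{|h|\le\ell\}}dt=\mathbb E_Q\log\mathcal E\le\log\mathbb E_Q\mathcal E\le\log(2J'),$$
and we let $\ell\to\infty$.

(ii) *Following one particle.* Adjoin at time zero an independent uniform index $\iota\in\{1,\dots,N\}$. Under $Q$, the law of $x^\iota(t)$ is $\mathbb E_Q\mu_t^N$. The process $x^\iota$ solves its equation driven by $\tilde B^\iota$, up to the additional term
$$\Delta(t)=\int_0^tg^\iota h^\iota dt'=\int_0^tg^\iota dB^\iota-\int_0^tg^\iota d\tilde B^\iota,\qquad g^\iota=g(x^\iota,\mu^N,u^\iota).$$

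We have $Q\le2J'P$. The first expression, (4.2) and the Cauchy–Schwarz inequality give $\sup_t\mathbb E_Q|\Delta(t)|=O(N^{-1/2})$. The second expression and the BDG inequality, used under $P$ and under $Q$ respectively, give $\sup_t\mathbb E_Q|\Delta(t)|^4=O(1)$. By interpolation, $\sup_t\mathbb E_Q|\Delta(t)|^2\to0$.

Also adjoin at time zero a variable $\zeta\sim\nu$ with $Q(\zeta\ne x^\iota(0))\to0$. Let $\hat x$ solve (2.1) under $Q$, with noise $\tilde B^\iota$, initial value $\zeta$ and control $u^\iota1_{\{\zeta=x^\iota(0)\}}$. For large $N$ this control is bounded by $2K_1(|\zeta|+\|\nu\|)$. By (4.1), (2.4) and Gronwall's inequality,
$$\|\hat x(T)-x^\iota(T)\|_{L^2(Q)}\le C\varepsilon+o(1),$$
with $C$ independent of $\varepsilon$ and $N$. Take $\varepsilon$ small and then $N$ large. We obtain $\|\hat x(T)\|_{L^2(Q)}\le3\theta\|\nu\|=e^{-\gamma_0T}\|\nu\|$. ∎

**Theorem 4.6.** Under (H1), the following statements are equivalent.

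(a) Condition (H2) holds.

(b) There are $K,M$ such that every initial law in $\mathcal P_2$ admits a control of gain $K$ with $\int_0^\infty\mathbb E|x(t)|^2dt\le M\,\mathbb E|x(0)|^2$.

(c) There are $\gamma,K,M>0$ such that every initial law in $\mathcal P_2$ admits a control of gain $K$ satisfying (S).

(d) There are $\gamma,K,M>0$ such that, for infinitely many $N$, every deterministic configuration admits controls of gain $K$ satisfying (SN).

(e) There are $\gamma,\delta,M>0$ and a quantized feedback giving (S) for all initial laws in $\mathcal P_2$.

(f) There is $\gamma>0$ such that, for every sufficiently small $\delta$, there are $M,N_0$ and one quantized feedback giving both (S) and, for all $N\ge N_0$, (SN), from all square integrable initial data.

Moreover, the supremum of the attainable rates $\gamma$ is the same in (c), (d), (e) and (f).

*Proof.* By Theorems 3.5 and 4.3, (a) implies (f) for every $\gamma<\gamma_0$. The implications (f)⇒(e)⇒(c) and (f)⇒(d) are immediate and preserve $\gamma$. Clearly (c) implies (b). Lemma 4.5 gives (d)⇒(a) for every $\gamma_0<\gamma$.

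Assume (c) and let $\gamma_0<\gamma$. Choose $T\geq1$ with $Me^{-\gamma T}\le\frac12e^{-\gamma_0T}$. Lemma 4.4, with $\varepsilon=\frac12e^{-\gamma_0T}$, gives (H2) with $t_\nu=T$.

Assume (b) and put $T=1+16M$. Some $t_\nu\in[1,T]$ satisfies $\|\mu_{t_\nu}\|\le\|\nu\|/4$. Lemma 4.4, with $\varepsilon=1/4$, gives (H2) with $\gamma_0=(\log2)/T$. ∎

We finish with three examples. Write $[v]_r$ for the projection of $v\in\mathbb R$ onto $[-r,r]$. It is Lipschitz in $(v,r)$.

**Example 4.7 (randomization is needed).** Let $\bar x_2(t)=\mathbb Ex_2(t)$, and let $\varsigma_t$ be the standard deviation of $x_1(t)$. The planar system
$$dx_1=u\,dt,\qquad dx_2=\big(-x_2+2\bar x_2-2[\bar x_2]_{\varsigma_t}\big)dt\tag{4.3}$$
satisfies (H1). The difference $x_2-\bar x_2$ decays like $e^{-t}$, and $\dot{\bar x}_2=\bar x_2-2[\bar x_2]_{\varsigma_t}$.

On $[0,1]$ take $u=\pm e\|\mu_0\|$, with an independent fair sign. Then $\varsigma_1\ge e\|\mu_0\|\ge|\bar x_2(1)|$. Afterwards take $u=-x_1$. Both $\varsigma_t$ and $\bar x_2(t)$ then decay like $e^{-t}$, so Theorem 4.6(c) holds.

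Under any sampled feedback without randomization, however, a deterministic initial state stays deterministic. Then $\varsigma_t=0$ and $x_2(t)=e^tx_2(0)$.

**Example 4.8 (finite energy cannot replace finite gain).** In (4.3), take instead $\varsigma_t=\|(|x_1(t)|-1)_+\|_2$. Again (H1) holds.

Given $T>1$, let $Z$ take the values $0$ and $H\ge2e^T$, with $\|Z\|_2=2e\|\mu_0\|$. Use $u=Z-x_1(0)$ on $[0,1]$ and $u=-x_1$ on $[1,T]$. On the second interval,
$$\varsigma_t\ge e^{2-t}\|\mu_0\|\ge e^{1-t}|\bar x_2(1)|.$$
Hence $\|\mu_T\|\le Ce^{-T}\|\mu_0\|$ with an absolute constant $C$. Fixing a large $T$ and repeating gives
$$\int_0^\infty\mathbb E\big(|x|^2+|u|^2\big)dt\le C\|\mu_0\|^2$$
for every initial law.

Nevertheless (H2) fails. Given $K$ and $T$, start from the point $(0,r)$ with $0<2KTr<1$. Every control allowed in (H2) keeps $|x_1|<1$ on $[0,T]$, so $x_2(t)=e^tr$ there. Thus none of the statements of Theorem 4.6 holds.

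**Example 4.9 (a common, discontinuous observation is needed).** Identify $\mathbb R^2$ with $\mathbb C$. Let $B$ be a planar Brownian motion and $\bar x=\mathbb Ex(t)$. Consider
$$dx=\Big(-3(x-\bar x)+[u]_{|\bar x|}\frac{\bar x^2}{|\bar x|^2}\Big)dt+\|\mu_t\|\,dB,\qquad u\in\mathbb R,\tag{4.4}$$
where the control term is zero at $\bar x=0$. Since $|[u]_{|\bar x|}|\le|\bar x|$, (H1) holds. The noise is nondegenerate away from equilibrium.

Under any control, $\dot{\bar x}=c(t)\bar x^2/|\bar x|$ with $c(t)\in[-1,1]$. A zero mean stays zero, and a nonzero mean never vanishes. In the second case $\zeta=1/\bar x$ satisfies $\dot\zeta=-c|\zeta|$, so $\operatorname{Im}\zeta$ is conserved.

Take $u=\pm|\bar x|$, with the sign that increases $|\operatorname{Re}\zeta|$. Then $|\operatorname{Re}\zeta|+|\zeta|$ grows like $e^t$, and $|\bar x(t)|\le2e^{-t}|\bar x(0)|$. The variance $v=\mathbb E|x-\bar x|^2$ solves $\dot v=-4v+2|\bar x|^2$. So Theorem 4.6(c) holds with $\gamma=1$, and a quantized feedback stabilizes (4.4).

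In contrast, for any $\delta>0$, neither of the following gives (S) for all initial laws:

1. a continuous feedback $u(x(\sigma_t),\mu_{\sigma_t})$, in particular a Lipschitz one as in [19];
2. a scheme in which, at each time $l\delta$, an agent records its own state and a prescribed finite number of independent samples from $\mu_{l\delta}$, and holds a control given by any Borel function of its whole record and its private random variables.

To prove this, start from the Gaussian law with mean $1/(\alpha+\mathrm i)$ and covariance $(1+\alpha^2)^{-1}\mathrm{Id}$, where $\alpha\in\mathbb R$. Then $\|\mu_0\|^2=3/(1+\alpha^2)$ and $|\bar x(t)|\le e^t$. On a bounded time interval we may therefore truncate the control at a constant level without changing the solution. Fourth moments are bounded there uniformly in $\alpha$.

We claim that $\bar x(t)$ is continuous in $\alpha$. In case 1, induction over the observation intervals shows that $\mu_t$ is $W_2$-continuous in $\alpha$.

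In case 2, suppose that the law of the record up to $x(l\delta)$ is continuous in $\alpha$ in total variation, as it is for $l=0$. Adding the samples and the control preserves this property. By the moment bound, $\mathscr L(x(l\delta),u(l\delta))$ is then $W_2$-continuous. So is $\mu_t$, uniformly over the next interval. Given the record and the control, $x((l+1)\delta)$ is a nondegenerate Gaussian variable. Its mean and covariance are continuous in $\alpha$, uniformly in the record. Continuity in total variation thus passes to $l+1$, which proves the claim.

Suppose that (S) holds. For large $|\alpha|$ we have $|\bar x(t)|<1$ for all $t$. Since $\operatorname{Im}\zeta=1$, the real part of $\zeta(t)$ then keeps the sign of $\alpha$. By continuity, for each $t$ some $\alpha$ gives $\zeta(t)=\mathrm i$. For this $\alpha$,
$$1=|\bar x(t)|\le\sqrt3\,Me^{-\gamma t},$$
which is false for large $t$.
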